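\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\tv}{\bm{t}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\equald}{\overset{d}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Identifiability of\\ Comparative Deep Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparative Deep Generative Models (DGMs) describe a target data set with two blocks of latent variables, and a background data set with only one of them. \citet{lopez2024} proved that the two blocks are identifiable when the mixing function is continuous, injective and piece-wise affine. Their proof delegates its main difficulty to the identifiability theory of Gaussian mixtures under piece-wise affine maps. Here, we prove the theorem from first principles in about a page, under the same hypotheses. The Gaussian density forces each affine piece of the change of latent variables to be orthogonal. By the triangle inequality, neither this map nor its inverse can increase distances, so it is a single orthogonal map. It preserves the background subspace, and therefore also the orthogonal complement. With a few more lines, the same argument covers multi-group models, as well as priors with a positive analytic density and finite second moments.
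\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep Generative Models (DGMs) are often fitted in the hope that their latent variables will have a scientific meaning. One instance is \emph{contrastive analysis} \citep{zou2013,abid2019}, in which a target data set (e.g., perturbed cells) is compared with a background data set (e.g., control cells). One block of latent variables is meant to hold the variation common to both, and another the variation found only in the target. This reading is justified only if every model that fits the data divides the variation in the same way.

\citet{lopez2024} showed that such a guarantee fails for general smooth mixing functions. Their main theorem is that it holds for continuous injective piece-wise affine ones, such as injective ReLU networks. The difficult point is that the change of latent variables between two models, which could have many affine pieces, has only one. They obtain this from a theorem of \citet{kivva2022}, whose proof combines analytic continuation, the identifiability of finite Gaussian mixtures, and a study of how neighboring pieces meet.

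We give a direct proof, based on the observation that one does not need to know how the pieces meet. Each piece preserves lengths, so the change of variables sends a line segment to a broken line of the same length. It therefore cannot increase distances. Since the two models play symmetric roles, it cannot decrease them either. The proof uses only linear algebra, elementary facts on convex sets, and an affine substitution in an integral. It relies on no earlier identifiability result.

We recall the models and the existing proof in Section~\ref{sec:background}, state the results in Section~\ref{sec:theory}, and compare the two arguments in Section~\ref{sec:comparison}. Appendix~\ref{app:related} discusses related work and the origin of the ideas we use. Appendix~\ref{app:proof} contains the entire proof of the main theorem, and Appendix~\ref{app:extensions} treats the extensions.

\section{Background}
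\label{sec:background}

\subsection{Generative Models for Comparative Analysis}

\paragraph{Contrastive Analysis}
The background variable $\z\sim\mathrm{Normal}(0,I_p)$ and the salient variable $\s\sim\mathrm{Normal}(0,I_q)$ are independent. Given a mixing function $f:\R^{p+q}\to\R^d$, the noiseless model generates target data as $f(\z,\s)$ and background data as $f(\z,0)$. The corresponding latent domains are $\D^t=\R^p\times\R^q$ and $\D^b=\R^p\times\{0\}$. We write $\equald$ for equality in distribution.

\paragraph{Multi-group Analysis}
In this variant, each of two data sets has a private block. They are generated as $f(\z,\tv^1,0)$ and $f(\z,0,\tv^2)$, where $\z,\tv^1,\tv^2$ are independent standard Gaussian vectors in $\R^p,\R^q,\R^q$.

\subsection{Identifiability under Piece-wise Affine Mixing}
\label{sec:existing}

The existing proof has three layers. First, \citet[Theorem C.2]{kivva2022} show that a Gaussian mixture prior is determined up to an affine map by its image under a suitably injective piece-wise affine function. To do so, they continue a local identity of densities analytically and use the identifiability of finite mixtures. Second, in their Appendix~D, they show that a continuous piece-wise affine map preserving a Gaussian mixture is affine, by comparing the pieces on the two sides of a hyperplane. This leads to their Theorem~D.4, which identifies the mixing function up to an affine map. Third, \citet{lopez2024} apply Theorem~D.4 once to each data set, and reconcile the two affine maps by a block covariance calculation.

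\section{An Elementary Theory of Identifiability for Comparative Models}
\label{sec:theory}

\subsection{Mixing Functions and Subspace Identifiability}

We first fix the class of mixing functions.

\begin{definition}[Continuous Piece-wise Affine Map]
\label{def:pwa}
A map $f:\R^n\to\R^d$ is \emph{continuous piece-wise affine} if $\R^n$ is covered by finitely many closed convex sets, called \emph{pieces}, on each of which $f$ agrees with an affine map.
\end{definition}

The pieces are usually taken to be polyhedra, as they are for ReLU and Leaky ReLU networks. Continuity is what allows them to be closed, since an affine formula for a continuous map extends to the closure of the set on which it holds. Some authors allow a locally finite family of pieces, and Appendix~\ref{app:locfin} covers that convention too. The next definition is that of \citet{lopez2024}.

\begin{definition}[Subspace Disentanglement and Identifiability]
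A mixing function $\tilde f$ is \emph{subspace disentangled} with respect to $f$ if $\tilde f(\D^t)=f(\D^t)$, $\tilde f(\D^b)=f(\D^b)$, and $v=f^{-1}\circ\tilde f$ is well defined and of the form $v(z,s)=(v_1(z),v_2(s))$. The model is \emph{subspace identifiable} if this holds for every admissible $\tilde f$ with the same target and background distributions as $f$.
\end{definition}

The following piece-wise constant variant of Example~1 of \citet{lopez2024} shows that it is not enough to examine the pieces one at a time.

\begin{example}[Counterexample without Continuity]
Let $p=q=1$ and let $f$ be the identity. Set $\tilde f(z,s)=(z,s)$ for $s\ge0$ and $\tilde f(z,s)=(-z,s)$ for $s<0$. Then $v=\tilde f$ is a bijection, is orthogonal on each half-plane, and preserves both data distributions. Yet its first coordinate depends on $s$.
\end{example}

\subsection{Identifiability Result for Gaussian Priors}

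We now state Theorem~1 of \citet{lopez2024}, with the form of $v$ made explicit.

\begin{restatable}[Identifiability Theorem]{theo}{theomain}
\label{theo:main}
Let $f,\tilde f:\R^{p+q}\to\R^d$ be injective continuous piece-wise affine maps with $f(\z,\s)\equald\tilde f(\z,\s)$ and $f(\z,0)\equald\tilde f(\z,0)$. Then there are orthogonal matrices $R\in\R^{p\times p}$ and $S\in\R^{q\times q}$ such that
\[
\tilde f(z,s)=f(Rz,Ss)\qquad\text{for all }(z,s)\in\R^p\times\R^q.
\]
In particular, $\tilde f$ is subspace disentangled with respect to $f$, and the noiseless contrastive model is subspace identifiable.
\end{restatable}

The proof, given in Appendix~\ref{app:proof}, has four steps. We check that $v=f^{-1}\circ\tilde f$ is defined everywhere and piece-wise affine. On a piece where $v(u)=Au+b$, equality of the Gaussian densities makes $\norm{Au+b}^2-\norm{u}^2$ constant, so $A$ is orthogonal and $b=0$. The triangle inequality, applied to $v$ and to $v^{-1}$, then shows that $v$ is globally orthogonal. Finally, $v$ preserves $\D^b$, and hence its orthogonal complement.

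\subsection{Extensions towards Multi-group Models and Non-Gaussian Priors}

The first three steps involve a single data set. Applying them to each group gives the multi-group theorem of \citet{lopez2024}.

\begin{cor}[Multi-group Identifiability]
\label{cor:group}
Let $f,\tilde f:\R^{p+2q}\to\R^d$ be injective continuous piece-wise affine maps with $f(\z,\tv^1,0)\equald\tilde f(\z,\tv^1,0)$ and $f(\z,0,\tv^2)\equald\tilde f(\z,0,\tv^2)$. Then there are orthogonal matrices $R,S_1,S_2$ such that, for all $z\in\R^p$ and $t\in\R^q$,
\[
\tilde f(z,t,0)=f(Rz,S_1t,0)\qquad\text{and}\qquad \tilde f(z,0,t)=f(Rz,0,S_2t).
\]
\end{cor}

\citet{lopez2024} also remark, following \citet{kivva2022}, that the Gaussian prior could be replaced by certain exponential families with analytic densities. Our argument extends in this direction with no parametric assumption, and the two models may have different priors.

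\begin{theo}[Identifiability for Analytic Priors]
\label{theo:analytic}
Let $U,\tilde U$ be random vectors in $\R^n$ with positive real-analytic densities and finite second moments. Let $f,\tilde f:\R^n\to\R^d$ be injective continuous piece-wise affine maps with $f(U)\equald\tilde f(\tilde U)$.
\begin{enumerate}
\item[(a)] The map $v=f^{-1}\circ\tilde f$ is an affine bijection of $\R^n$.
\item[(b)] Suppose also that $U=(\z,\s)$ and $\tilde U=(\tilde\z,\tilde\s)$ each consist of uncorrelated blocks of dimensions $p$ and $q$, and that $f(\z,0)\equald\tilde f(\tilde\z,0)$. Then $\tilde f$ is subspace disentangled with respect to $f$.
\end{enumerate}
\end{theo}

Both statements are proved in Appendix~\ref{app:extensions}. Neither is used for Theorem~\ref{theo:main}.

\section{Comparison with the Existing Proof}
\label{sec:comparison}

Our proof replaces all three layers described in Section~\ref{sec:existing}, including the two that \citet{lopez2024} import by citation.

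\paragraph{Identifying One Piece}
We read off the coefficients of one quadratic polynomial. This takes the place of analytic continuation and mixture identifiability. This saving comes from the prior being a single Gaussian.

\paragraph{Joining the Pieces}
This is the main simplification. Even for a single Gaussian, an argument by neighboring pieces must first show that a non-affine map has a point near which exactly two different pieces meet along a hyperplane. It must then determine the symmetries of the prior that fix that hyperplane, and exclude the reflection. We replace all of this by one use of the triangle inequality, Equation~\eqref{eq:short}, and the symmetry between $f$ and $\tilde f$. The pieces may overlap and need not form a polyhedral complex. This saving is not particular to the Gaussian: Theorem~\ref{theo:analytic}(a) covers all non-degenerate finite Gaussian mixtures without identifying their components.

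\paragraph{Separating the Blocks}
We need no second identifiability argument for the background data set, and no block covariance calculation. The background hypothesis is used only to say that $\tilde f(\z,0)$ lies in $f(\D^b)$ almost surely.

\section{Conclusion}

The subspace identifiability of piece-wise affine comparative DGMs reduces to a fact of Euclidean geometry: a continuous bijection that is piece-wise orthogonal is orthogonal. Our argument uses the injectivity of both mixing functions, which Theorem~\ref{theo:main} assumes. It does not recover the results of \citet{kivva2022} under weaker forms of injectivity, and it does not address models whose latent dimension is misspecified.

\appendix
\section*{Appendices}

\section{Related Work}
\label{app:related}

\paragraph{Piece-wise Affine Mixing Functions}
Theorem~\ref{theo:main} and Corollary~\ref{cor:group} are due to \citet{lopez2024}. So is the plan of proving linearity first and then using the background data to separate the blocks, and their proof also yields orthogonal blocks. Comparing densities on a region where both models are affine is an idea of \citet{kivva2022}, as is the analytic continuation that we use for Theorem~\ref{theo:analytic}. Their approach has been carried over to switching dynamical systems \citep{balsells2024} and to degenerate Gaussian variables \citep{xu2024}. \citet{wu2026} takes a different route that dispenses with continuity. It assumes conditions on the symmetries of the prior and on the boundaries of the pieces, and so does not give Theorem~\ref{theo:main}. The general view of $f^{-1}\circ\tilde f$ as a map preserving the prior is developed by \citet{xi2023}.

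\paragraph{Identifiability through Isometries}
It is classical that a map preserving the lengths of paths does not increase distances, and that an isometry of Euclidean space is affine. We claim no novelty for either fact. In representation learning, \citet{horan2021} take local isometry as an assumption on the mixing function. The closest argument to our Step~3 that we know in this literature is in \citet[Appendix E]{klindt2026}. They show that a $C^1$ measure-preserving diffeomorphism minimizing a Dirichlet energy is an isometry, and conclude with the Mazur--Ulam theorem. In our setting, local isometry is forced by the prior and the piece-wise affine structure alone. To our knowledge, the metric argument has not been used before to prove the theorems of \citet{lopez2024} or \citet{kivva2022}.

\section{Proof of the Identifiability Theorem}
\label{app:proof}

\theomain*

\begin{proof}
Write $n=p+q$ and $U=(\z,\s)$. We begin with a remark.
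\begin{quote}
$(\ast)$ \emph{If finitely many closed convex sets cover almost all of $\R^n$, then those with non-empty interior cover all of $\R^n$.}
\end{quote}
Indeed, each of the others lies in a hyperplane. After they are removed, the uncovered set is open and Lebesgue-null, hence empty.

\medskip\noindent\textbf{Step 1: $v=f^{-1}\circ\tilde f$ is defined everywhere and piece-wise affine.}
Let $(P_i)$ be the pieces of $\tilde f$ and $(Q_j)$ those of $f$. By $(\ast)$, we may assume that each $Q_j$ has non-empty interior. The affine map that agrees with $f$ on $Q_j$ is then injective on a ball, hence injective. So $f(Q_j)$ is closed and convex, and $f^{-1}$ is affine on it. It follows that
\[
C_{ij}=\{u\in P_i:\tilde f(u)\in f(Q_j)\}
\]
is closed and convex, and that $v$ is defined and affine on $C_{ij}$. Since $\tilde f(U)\equald f(U)$, we have $\tilde f(U)\in f(\R^n)$ almost surely. As $U$ has a positive density, the $C_{ij}$ cover almost all of $\R^n$. By $(\ast)$, those with non-empty interior, which we call \emph{cells}, cover $\R^n$.

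\medskip\noindent\textbf{Step 2: $v$ is orthogonal on each cell.}
On a given cell, write $v(u)=Au+b$, so that $\tilde f(u)=f(Au+b)$. The matrix $A$ is invertible because $\tilde f$ is injective. For every closed ball $E$ in the cell, the injectivity of $\tilde f$ and $f$ gives
\begin{equation}
\label{eq:mass}
\Prob(U\in E)=\Prob\big(\tilde f(U)\in\tilde f(E)\big)=\Prob\big(f(U)\in f(AE+b)\big)=\Prob(U\in AE+b).
\end{equation}
The continuous functions $e^{-\norm{u}^2/2}$ and $|\det A|\,e^{-\norm{Au+b}^2/2}$ thus have the same integral over every such ball, and so agree on the interior of the cell. Taking logarithms, the polynomial
\[
\norm{Au+b}^2-\norm{u}^2=u^\top(A^\top A-I)u+2\,b^\top\! Au+\norm{b}^2
\]
is constant on a non-empty open set. Hence $A^\top A=I$ and $b=0$. In particular, $v(0)=0$.

\medskip\noindent\textbf{Step 3: $v$ is orthogonal on $\R^n$.}
Let $u,w\in\R^n$. The cells meet the segment $[u,w]$ in finitely many closed intervals that cover it. List the endpoints of these intervals in order as $u=u_0,u_1,\dots,u_m=w$. Two consecutive points lie in a common cell, namely any cell containing their midpoint. By Step~2,
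\begin{equation}
\label{eq:short}
\norm{v(w)-v(u)}\le\sum_{k=1}^m\norm{v(u_k)-v(u_{k-1})}=\sum_{k=1}^m\norm{u_k-u_{k-1}}=\norm{w-u}.
\end{equation}
The hypotheses are symmetric in $f$ and $\tilde f$, so $\tilde f^{-1}\circ f$ is also defined everywhere and does not increase distances. It sends $v(u),v(w)$ back to $u,w$, so equality holds in~\eqref{eq:short}. Thus $v$ preserves distances and fixes $0$, and by polarization it preserves inner products. It therefore maps the standard basis $(e_k)$ to an orthonormal basis, and
\[
v(u)=\sum_{k=1}^n\langle v(u),v(e_k)\rangle\,v(e_k)=\sum_{k=1}^n\langle u,e_k\rangle\,v(e_k).
\]
So $v$ is an orthogonal linear map.

\medskip\noindent\textbf{Step 4: $v$ preserves both blocks.}
Since $\tilde f(\z,0)\equald f(\z,0)$, almost surely $\tilde f(\z,0)$ lies in $f(\D^b)$, a Borel set because it is $\sigma$-compact. That is, $v(\z,0)\in\D^b$ almost surely. The last $q$ coordinates of $v(z,0)$ are thus linear functions of $z$ that vanish almost everywhere, so $v(\D^b)\subseteq\D^b$. An orthogonal map that preserves a subspace also preserves its orthogonal complement, here $\{0\}\times\R^q$. Hence $v(z,s)=(Rz,Ss)$ with $R$ and $S$ orthogonal. Finally, $\tilde f=f\circ v$, and $v$ maps each of $\D^t$ and $\D^b$ onto itself, so $\tilde f(\D^t)=f(\D^t)$ and $\tilde f(\D^b)=f(\D^b)$.
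\end{proof}

\section{Proofs of the Extensions}
\label{app:extensions}

\subsection{Multi-group Models}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Let $\D^1=\R^p\times\R^q\times\{0\}$ and $\D^2=\R^p\times\{0\}\times\R^q$. The restrictions of $f$ and $\tilde f$ to $\D^k$ are injective and continuous piece-wise affine, as we see by intersecting the pieces with $\D^k$. Steps~1--3 give an orthogonal map $v_k$ of $\D^k$ with $\tilde f=f\circ v_k$ on $\D^k$. For $u\in\D^1\cap\D^2$, the injectivity of $f$ gives $v_1(u)=v_2(u)$, and this point lies in $\D^1\cap\D^2$. So $v_1$ and $v_2$ restrict to the same orthogonal map $R$ of the shared subspace. Each $v_k$ then preserves the orthogonal complement of that subspace in $\D^k$, and we take $S_k$ to be its restriction there.
\end{proof}

\subsection{Analytic Priors}

\begin{proof}[Proof of Theorem~\ref{theo:analytic}]
(a) Suppose first that $U$ and $\tilde U$ have mean zero and identity covariance, and let $\rho,\tilde\rho$ be their densities. Step~1 uses only the positivity of the density. On a cell where $v(u)=Au+b$, Equation~\eqref{eq:mass} becomes $\Prob(\tilde U\in E)=\Prob(U\in AE+b)$, so that
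\[
\tilde\rho(u)=|\det A|\,\rho(Au+b)
\]
on the interior of the cell. Both sides are real-analytic, so they agree on $\R^n$. This means that $A\tilde U+b\equald U$, and comparing means and covariances gives $b=0$ and $AA^\top=I$. Step~3 now applies unchanged, and $v$ is orthogonal.

In general, let $\mu,\tilde\mu$ be the means and $\Sigma,\tilde\Sigma$ the covariances. The latter are positive definite because the vectors have densities. Set $W(u)=\Sigma^{-1/2}(u-\mu)$ and $\tilde W(u)=\tilde\Sigma^{-1/2}(u-\tilde\mu)$. The first case applies to the vectors $W(U),\tilde W(\tilde U)$ and the maps $f\circ W^{-1},\tilde f\circ\tilde W^{-1}$. It gives $v=W^{-1}\circ O\circ\tilde W$ with $O$ orthogonal.

(b) As in Step~4, the last $q$ coordinates of $v(z,0)$ are affine functions of $z$ that vanish almost everywhere. So the affine bijection $v$ maps $\D^b$ into itself, hence onto itself, and so does its linear part $M=\Sigma^{1/2}O\tilde\Sigma^{-1/2}$. The matrices $\Sigma$ and $\tilde\Sigma$ are block diagonal, so $O$ also preserves $\D^b$. Being orthogonal, $O$ is block diagonal, and therefore so is $M$. The equalities of images follow from $\tilde f=f\circ v$.
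\end{proof}

\subsection{Locally Finite Families of Pieces}
\label{app:locfin}

All our results remain true if Definition~\ref{def:pwa} asks only that each bounded set meet finitely many pieces. Such a family is countable and the union of any subfamily is closed, so $(\ast)$ holds for it. We define the cells as in Step~1. They are countably many and cover almost all of $\R^n$. Step~2 concerns one cell at a time, and shows that $\norm{v(u)}=\norm{u}$ on each of them (after whitening, in the case of Theorem~\ref{theo:analytic}). Consequently, if a cell $C_{ij}$ meets a ball centered at the origin, then both $P_i$ and $Q_j$ meet that ball. The cells therefore form a locally finite family. By $(\ast)$ they cover $\R^n$, and each segment meets only finitely many of them. The remaining steps are unchanged.

\end{document}
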